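# THE EXACT RATE OF UNIFORMLY COMPLETE CONSISTENCY OF FREQUENCY POLYGONS UNDER ρ⁻-MIXING RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $\hat{\mathbf n}$ observations on a rectangle from an identically distributed $\rho^-$-mixing random field whose density is $\beta$-Hölder on $\mathbb R$, $0<\beta\le2$. Let the bin width $h_{\mathbf n}$ and a positive sequence $\nu_{\mathbf n}$ tend to zero. We show that the uniform error of the frequency polygon is $o(\nu_{\mathbf n})+O(h_{\mathbf n}^\beta)$ completely, for all such fields, if and only if $\liminf\sqrt{\hat{\mathbf n}}\,h_{\mathbf n}(\nu_{\mathbf n}+h_{\mathbf n}^\beta)/\log\hat{\mathbf n}>0$. This replaces the polynomial condition of Deng et al. (2026) by a sharp one and removes their moment assumption. The resulting rate is $(\log^2\hat{\mathbf n}/\hat{\mathbf n})^{\beta/(2\beta+2)}$, and no estimator achieves a rate of smaller order for all such fields, even the strictly stationary ones. Under a bound $\rho^-(\tau)\le e^{-\ell(\tau)}$, with $\ell\ge1$ nondecreasing, unbounded and satisfying $\ell(\tau^2)\le2\ell(\tau)$, the minimax risk has exact order $(\log^2\hat{\mathbf n}/(\hat{\mathbf n}\,\ell(\hat{\mathbf n})))^{\beta/(2\beta+2)}$.

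**2020 Mathematics Subject Classification:** Primary 62G20; Secondary 60G60, 60E15, 62G07.

**Key words and phrases:** $\rho^-$-mixing random field, frequency polygon, complete consistency, exponential inequality, minimax rate.

## 1. INTRODUCTION

Let $\{X_{\mathbf i},\mathbf i\in\mathbb N^d\}$ be a real random field. Distances between sites are Euclidean, and $X_B=(X_{\mathbf i})_{\mathbf i\in B}$.

**Definition 1.1** (Zhang and Wang [17]). For $\tau\ge1$, let $\rho^-(\tau)$ be the least $r\ge0$ such that
$$\operatorname{Cov}\{\phi(X_B),\psi(X_D)\}\le r\sqrt{\operatorname{Var}\phi(X_B)\operatorname{Var}\psi(X_D)}$$
for all finite sets $B,D$ at distance at least $\tau$ and all square integrable, coordinatewise nondecreasing $\phi,\psi$. The field is *$\rho^-$-mixing* if $\rho^-(\tau)\to0$ as $\tau\to\infty$.

Infinite sets $B,D$ give the same coefficients: by inner regularity, an increasing event can be approximated in probability by increasing events involving finitely many sites. The class contains the $\rho^*$-mixing fields and the negatively associated (NA) fields, for which $\rho^-(1)=0$. Its standard tool is the Rosenthal inequality of [17].

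We observe the field on $\mathscr R_{\mathbf n}=\prod_{l=1}^d\{1,\dots,n_l\}$, which has $\hat{\mathbf n}=n_1\cdots n_d$ sites. Given a bin width $h=h_{\mathbf n}$, let $v_k$ count the observations in $[(k-1)h,kh)$. The *frequency polygon* interpolates the histogram linearly between the bin midpoints:
$$f_{\mathbf n}(x)=\Big(\frac12+k-\frac xh\Big)\frac{v_k}{\hat{\mathbf n}h}+\Big(\frac12-k+\frac xh\Big)\frac{v_{k+1}}{\hat{\mathbf n}h},\qquad \Big(k-\frac12\Big)h\le x<\Big(k+\frac12\Big)h.$$

Scott [12] analysed this estimator for independent data, and Carbon [7] obtained uniform rates for mixing fields. Uniform consistency was proved for NA samples by Xing and Yang [16], for widely orthant dependent samples by Wu and Wang [15], and for $\rho^-$-mixing sequences by Wang et al. [14].

The closest result is that of Deng, Ding, Wang and Ge [8, Theorems 2.1 and 2.2]. For a $\rho^-$-mixing field with a Lipschitz density $f$ and a finite moment of some positive order, they prove
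$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=o(\nu_{\mathbf n})+O(h_{\mathbf n})\quad\text{completely},$$
provided that $h_{\mathbf n},\nu_{\mathbf n}\to0$ and
$$\liminf\hat{\mathbf n}^{\delta}h_{\mathbf n}\nu_{\mathbf n}>0\quad\text{for some }0<\delta<1/2.\tag{1.1}$$
The best rate this gives is $\hat{\mathbf n}^{-\delta/2}$. For certain negatively dependent sequences that obey a Bernstein inequality, Ba et al. [3] recently obtained the bound $O(\sqrt{\log n/(nh^2)})+O(h^2)$ for kernel estimators of twice differentiable densities.

We determine the exact condition that should stand in place of (1.1). The upper bound comes from exponential inequalities that need no rate of mixing. The lower bound comes from an explicit stationary field and applies to every estimator. Together they show how the logarithmic factor in the rate depends on the decay of $\rho^-$. In particular, the rate of [3] persists under polynomial decay but fails for general $\rho^-$-mixing fields.

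Section 2 states the results, Section 3 describes the fields used for the lower bounds, and Section 4 contains the proofs.

Throughout, $\mathbf n$ ranges over a fixed infinite set $\mathscr N\subset\{\mathbf n\in\mathbb N^d:\hat{\mathbf n}\ge3\}$, and limits are taken as $\hat{\mathbf n}\to\infty$. One may take all shapes, or only those with comparable sides as in [8]. We write $\xi_{\mathbf n}=O(a_{\mathbf n})$ *completely* if $\sum_{\mathbf n}P(|\xi_{\mathbf n}|>Ma_{\mathbf n})<\infty$ for some $M$. We write $\xi_{\mathbf n}=o(\nu_{\mathbf n})+O(a_{\mathbf n})$ *completely* if, for some $M$ and every $\epsilon>0$, $\sum_{\mathbf n}P(|\xi_{\mathbf n}|>\epsilon\nu_{\mathbf n}+Ma_{\mathbf n})<\infty$. Indicators are denoted by $I(\cdot)$, and $\Phi$ is the standard normal distribution function.

## 2. MAIN RESULTS

Fix $0<\beta\le2$ and $L>0$. For $\beta\le1$, let $\mathscr H(\beta,L)$ consist of the functions with $|f(x)-f(y)|\le L|x-y|^\beta$ on $\mathbb R$. For $\beta>1$, let it consist of the differentiable functions with $|f'(x)-f'(y)|\le L|x-y|^{\beta-1}$ on $\mathbb R$.

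Call $\ell:[1,\infty)\to[1,\infty)$ a *profile* if it is nondecreasing and unbounded and $\ell(\tau^2)\le2\ell(\tau)$. Iterating this inequality gives
$$\ell(N)\le2\ell(e)\log N,\qquad \ell(N)\le8d\,\ell(N^{1/(4d)})\qquad(N\ge3).\tag{2.1}$$
We use the following assumptions.

**(A1)** The $X_{\mathbf i}$ have a common density $f\in\mathscr H(\beta,L)$.

**(A2)** $\rho^-(\tau_0)\le r_0$ for some integer $\tau_0\ge1$ and some $r_0<1$.

**(A3)** $\rho^-(\tau)\le e^{-\ell(\tau)}$ for all $\tau\ge1$, where $\ell$ is a given profile.

Let $\mathscr P$ be the class of $\rho^-$-mixing fields satisfying (A1), and let $\mathscr P(\ell)\subset\mathscr P$ be the class satisfying (A1) and (A3). Every field in $\mathscr P$ satisfies (A2) for some $\tau_0,r_0$. Put
$$\Lambda_{\mathbf n}=\max\Big\{1,\ \min\Big\{\log\hat{\mathbf n},\ \log\frac1{\rho^-(\hat{\mathbf n}^{1/(4d)})}\Big\}\Big\},\qquad \kappa_{\mathbf n}=\frac{\log\hat{\mathbf n}}{\sqrt{\hat{\mathbf n}\,\ell(\hat{\mathbf n})}},$$
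with $\log(1/0)=\infty$.

**Remark 2.1.** For $\beta=1$, (A1) is condition (C3) of [8], read on the whole line. This reading is needed there too, because a continuous estimator cannot converge uniformly to a density that jumps at the edge of its support.

**Theorem 2.1.** *Assume (A1) and (A2), and let $A>0$. There are constants $C,N_0$, depending only on $A,d,\tau_0,r_0$, such that the following holds whenever $\hat{\mathbf n}\ge N_0$. With probability at least $1-\hat{\mathbf n}^{-A}$, simultaneously for all bin widths $h>0$,*
$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|\le\frac{C\log\hat{\mathbf n}}{h\sqrt{\hat{\mathbf n}\Lambda_{\mathbf n}}}+3Lh^\beta.\tag{2.2}$$

**Theorem 2.2.** *Let $h_{\mathbf n},\nu_{\mathbf n}$ be positive and tend to zero.*

*(a) The relation*
$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=o(\nu_{\mathbf n})+O(h_{\mathbf n}^\beta)\quad\text{completely}$$
*holds for every field in $\mathscr P$ if and only if*
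$$\liminf\frac{\sqrt{\hat{\mathbf n}}\,h_{\mathbf n}(\nu_{\mathbf n}+h_{\mathbf n}^\beta)}{\log\hat{\mathbf n}}>0.\tag{2.3}$$

*(b) Let $\ell$ be a profile. The same error is $O(\nu_{\mathbf n}+h_{\mathbf n}^\beta)$ completely for every field in $\mathscr P(\ell)$ if and only if*
$$\liminf h_{\mathbf n}(\nu_{\mathbf n}+h_{\mathbf n}^\beta)/\kappa_{\mathbf n}>0.\tag{2.4}$$

*If either condition fails, the corresponding class contains a strictly stationary field for which, along a deterministic subsequence,*
$$\sup_{x\in[0,1]}|f_{\mathbf n}(x)-f(x)|\big/(\nu_{\mathbf n}+h_{\mathbf n}^\beta)\to\infty\quad\text{a.s.}$$

The next theorem shows that changing the estimator does not help.

**Theorem 2.3.** *Let $T_{\mathbf n}$ be arbitrary density estimators based on $X_{\mathscr R_{\mathbf n}}$, and let $\nu_{\mathbf n}>0$. Suppose that either*

*(a) $\liminf\nu_{\mathbf n}(\sqrt{\hat{\mathbf n}}/\log\hat{\mathbf n})^{\beta/(\beta+1)}=0$, or*

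*(b) $\liminf\nu_{\mathbf n}\kappa_{\mathbf n}^{-\beta/(\beta+1)}=0$ for a given profile $\ell$.*

*Then there is a strictly stationary field, in $\mathscr P$ in case (a) and in $\mathscr P(\ell)$ in case (b), for which, along a deterministic subsequence,*
$$\sup_{x\in[0,1]}|T_{\mathbf n}(x)-f(x)|\big/\nu_{\mathbf n}\to\infty\quad\text{a.s.}$$

**Corollary 2.1.** *With $h_{\mathbf n}=(\log\hat{\mathbf n}/\sqrt{\hat{\mathbf n}})^{1/(\beta+1)}$, every field in $\mathscr P$ satisfies*
$$\sup_{x\in\mathbb R}|f_{\mathbf n}(x)-f(x)|=O\big((\log^2\hat{\mathbf n}/\hat{\mathbf n})^{\beta/(2\beta+2)}\big)\quad\text{completely}.$$
*No estimator achieves a rate of smaller order for all fields in $\mathscr P$.*

**Corollary 2.2.** *For every profile $\ell$,*
$$\inf_{T_{\mathbf n}}\ \sup_{\mathscr P(\ell)}E\sup_{x\in\mathbb R}|T_{\mathbf n}(x)-f(x)|\asymp\Big(\frac{\log^2\hat{\mathbf n}}{\hat{\mathbf n}\,\ell(\hat{\mathbf n})}\Big)^{\beta/(2\beta+2)}.$$
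*The frequency polygon with $h_{\mathbf n}=\kappa_{\mathbf n}^{1/(\beta+1)}$ attains this order.*

**Remark 2.2.** Condition (1.1) implies (2.3). Hence Theorem 2.2(a) contains both theorems of [8], without the moment assumption. The optimal rate is $\hat{\mathbf n}^{-1/4}(\log\hat{\mathbf n})^{1/2}$ for $\beta=1$ and $\hat{\mathbf n}^{-1/3}(\log\hat{\mathbf n})^{2/3}$ for $\beta=2$. The rate $(\log n/n)^{\beta/(2\beta+1)}$ of independent sampling (see [13]) is therefore unattainable over $\mathscr P$.

**Remark 2.3.** For $a>0$ and $0<b<1$, Corollary 2.2 gives the following rates, each to be raised to the power $\beta/(2\beta+2)$.

| Profile $\ell(\tau)$ | Decay of $\rho^-$ | Rate |
|---|---|---|
| $1+a\log\tau$ | polynomial | $\log\hat{\mathbf n}/\hat{\mathbf n}$ |
| $1+a(\log\tau)^b$ | intermediate | $(\log\hat{\mathbf n})^{2-b}/\hat{\mathbf n}$ |
| $1+a\log\log(e\tau)$ | logarithmic | $\log^2\hat{\mathbf n}/(\hat{\mathbf n}\log\log\hat{\mathbf n})$ |

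Theorem 2.1 also gives the first rate for faster decay, including NA fields. Our lower bounds concern profiles only.

## 3. A FAMILY OF STATIONARY ρ⁻-MIXING FIELDS

The construction perturbs the distribution function in many small cells, by random amounts that have exponential upper tails and are constant over large regions. Weak negative correlations in an underlying Gaussian field then offset most of the covariance that this creates between monotone functions.

**3.1. Parameters.** Fix a profile $\ell$ and a smooth, strictly positive density $f_0\in\mathscr H(\beta,L/2)$ that equals a constant $c_0$ on $[0,1]$. Such a density is obtained by dilating a smooth positive density that has bounded derivatives and is constant on $[0,1]$. Let $F_0$ be its distribution function, and put
$$C_0=\max\{1/\Phi'(z):F_0(0)\le\Phi(z)\le F_0(1)\}.$$
Fix a smooth $g:\mathbb R\to[0,1]$ supported in $[0,1]$ with $g(1/2)=1$. Then $\|g'\|_\infty\ge2$, and $g'\in\mathscr H(\beta,L_g)$ for some $L_g$. Choose $\varepsilon\in(0,1)$ with
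$$10\varepsilon\|g'\|_\infty\le c_0,\qquad2\varepsilon L_g\le L,\qquad2^{13}e\,C_0^2\varepsilon^2\le1.\tag{3.1}$$

For each *scale* $j\ge1$, select a shape $\mathbf n_j\in\mathscr N$, and set
$$N_j=\hat{\mathbf n}_j,\qquad\kappa_j=\kappa_{\mathbf n_j},\qquad\varepsilon_j=\varepsilon2^{-(d+1)j},\qquad\delta_j=\varepsilon_j\kappa_j,$$
$$m_j=\lceil N_j^{1/8}\rceil,\qquad t_j=\tfrac12\log m_j,\qquad a_j=\delta_j/t_j.$$
We require $N_j$ to be increasing and so large that
$$t_j\ge4,\quad m_j\ge4^j,\quad\sqrt d\,2^j\le N_j,\quad(m_j+1)N_j^{-1/7}\le2^{-j},\quad N_j\delta_j^2\ge2^{j+4}.\tag{3.2}$$
By (2.1), for each $j$ all sufficiently large $N_j$ qualify. Select also widths $w_j$ with
$$\kappa_j\le w_j\le N_j^{-1/7}.\tag{3.3}$$
Inside $[2^{-j},2^{1-j}]$ take $m_j$ consecutive *cells* $[x_{jk},x_{jk}+w_j]$, $1\le k\le m_j$, with $x_{jk}\in w_j\mathbb Z$. All the cells have disjoint interiors. Put $g_{jk}(x)=g((x-x_{jk})/w_j)$ and $g_{j0}=0$.

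**3.2. The field.** Let $Q_j=\mathscr R_{2^j\mathbf n_j}$ and $q_j=|Q_j|=2^{jd}N_j$. The diameter of $Q_j$ is at most $N_j^2$. Define
$$\gamma_j=\frac{2^{-(d+1)(j+1)}}{N_j},\qquad\gamma(\mathbf u)=\sum_{j\ge1}\gamma_jI(\mathbf u\in Q_j-Q_j).$$
Since $|Q_j-Q_j|\le2^dq_j$, we have $\sum_{\mathbf u}\gamma(\mathbf u)\le1/2$. By strict diagonal dominance, there is a stationary standard Gaussian field $\{Z_{\mathbf i},\mathbf i\in\mathbb Z^d\}$ with nonsingular finite-dimensional laws and
$$\operatorname{Cov}(Z_{\mathbf i},Z_{\mathbf i'})=-\gamma(\mathbf i-\mathbf i')\qquad(\mathbf i\ne\mathbf i').$$

Independently of $Z$, let $\omega_{jk\mathbf s}$ ($j\ge1$, $1\le k\le m_j$, $\mathbf s\in\mathbb Z^d$) be independent with the logistic distribution function $1/(1+e^{-x})$. Put
$$M_{jk}(\mathbf i)=\max_{\mathbf s\in\mathbf i+Q_j}\omega_{jk\mathbf s}-\log q_j.$$
Let $\chi_j(x)=\max\{-2t_j,\min\{x,2t_j\}\}$ and $\mu_j=E\chi_j(M_{jk}(\mathbf i))$. Since $P(M_{jk}(\mathbf i)>x)\le e^{-x}$, we have $\mu_j\le1$.

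For a sequence of *labels* $K=(K_j)$ with $K_j\in\{0,\dots,m_j\}$, define
$$\theta_{jk}(\mathbf i)=a_j\{\chi_j(M_{jk}(\mathbf i))-\mu_j+t_jI(K_j=k)\},\qquad F_{\mathbf i}(x)=F_0(x)+\sum_{j,k}\theta_{jk}(\mathbf i)g_{jk}(x).$$
We have $|\theta_{jk}(\mathbf i)|\le5\delta_j\le5\varepsilon_jw_j$. By (3.1), $F_{\mathbf i}$ is a continuously differentiable distribution function with $F_{\mathbf i}'\ge f_0/2$. It equals $F_0$ outside the interiors of the cells. Finally, set
$$X_{\mathbf i}=F_{\mathbf i}^{-1}(\Phi(Z_{\mathbf i})).\tag{3.4}$$

**Proposition 3.1.** *The field (3.4) is strictly stationary, satisfies (A3), and has marginal density*
$$f_K=f_0+\sum_j\delta_jg_{jK_j}'.$$
*It belongs to $\mathscr P(\ell)$ if all $K_j=0$, or if all $w_j=\kappa_j^{1/(\beta+1)}$.*

## 4. PRELIMINARY LEMMAS AND PROOFS OF MAIN RESULTS

### 4.1. Preliminary lemmas

Let $0\le r\le1$. Call bounded centered variables $\xi_1,\dots,\xi_m$ an *$r$-family* if, for every split of the indices into two sets with sums $U,V$,
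$$\operatorname{Cov}\{\phi(U),\psi(V)\}\le r\sqrt{\operatorname{Var}\phi(U)\operatorname{Var}\psi(V)}$$
for all nondecreasing $\phi,\psi$. This property survives a change of sign of all the $\xi_j$. Bounded, centered, nondecreasing functions of finite blocks of sites at mutual distance at least $\tau$ form a $\rho^-(\tau)$-family.

For an $r$-family, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives, for nondecreasing $\phi\ge0$,
$$E\phi(U)\phi(V)\le(1-r)E\phi(U)\,E\phi(V)+\frac r2\{E\phi(U)^2+E\phi(V)^2\}.\tag{4.1}$$
We average (4.1) over all splits. Let $s_j$ be independent uniform signs, with expectation $E_s$, and write
$$S=\sum_j\xi_j,\qquad W=\sum_js_j\xi_j,\qquad U=\frac{S+W}2,\qquad V=\frac{S-W}2.$$
Primes denote an independent copy of $(\xi_j)$ used with the same signs.

Random splitting goes back to Bradley [5] and to Bryc and Smoleński [6], who used it for moment bounds. The iteration from $\lambda$ to $\lambda/2$ is modelled on Aida and Stroock [1].

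**Lemma 4.1.** *Consider an $r$-family with $r<1$ and $\sum_j\xi_j^2\le v$ a.s. If $\lambda^2v\le1-r$, then*
$$Ee^{\lambda S}\le\exp\{2\lambda^2v/(1-r)\}.$$

*Proof.* We may take $\lambda>0$. Put $\Psi(\lambda)=Ee^{\lambda S}$ and $z=\lambda^2v/2$. Since $\cosh x\le e^{x^2/2}$ and $\sum_j(\xi_j-\xi_j')^2\le4v$,
$$E_se^{2\lambda U}=E_se^{2\lambda V}\le e^ze^{\lambda S},\qquad E_se^{\lambda(U+V')}\le e^ze^{\lambda(S+S')/2}.$$
Averaging (4.1) with $\phi(y)=e^{\lambda y}$ gives
$$e^{-z}\Psi(\lambda)\le(1-r)\Psi(\lambda/2)^2+r\Psi(\lambda).$$
As $e^{-z}\ge1-z$ and $z\le(1-r)/2$, it follows that
$$\Psi(\lambda)\le\Big(1-\frac z{1-r}\Big)^{-1}\Psi(\lambda/2)^2\le e^{\lambda^2v/(1-r)}\Psi(\lambda/2)^2.$$
Iterate this inequality, and use $2^k\log\Psi(2^{-k}\lambda)\to\lambda ES=0$. ∎

The next lemma gives a steeper tail when $r$ is small, and needs the bound on $\sum_j\xi_j^2$ only with high probability.

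**Lemma 4.2.** *Let $v,x>0$ and $u\in\{2,4,8,\dots\}$. Suppose that an $r$-family satisfies*
$$r\le e^{-2u^2},\qquad Ee^{S/\sqrt v}\le e^2,\qquad P\Big(\sum_j\xi_j^2>v\Big)\le e^{-ux}.$$
*Then $P(S\ge x\sqrt v)\le2\exp(4u^2-ux)$.*

*Proof.* By scaling, take $v=1$. Put
$$G=\Big\{\sum_j\xi_j^2\le1\Big\},\qquad\Psi(\lambda)=E\big[e^{\lambda\min(S,x)}I(G)\big].$$
For $2\le\lambda\le u$ we use $\phi(y)=\exp\{\lambda\min(2y,x)/2\}$. Both $\phi(U)$ and $\phi(V)$ are at most $e^{\lambda x/2}$. Both lie within a factor $e^{\lambda|W|/2}$ of $e^{\lambda\min(S,x)/2}$. On $G$ we have
$$E_se^{-\lambda|W|}\ge e^{-\lambda},\qquad E_se^{\lambda|W|}\le2e^{\lambda^2/2},$$
the first by Jensen's inequality. On $G\cap G'$, the Cauchy–Schwarz inequality gives $E_se^{\lambda(|W|+|W'|)/2}\le2e^{\lambda^2/2}$. Since $P(G^c)e^{\lambda x}\le1$, we obtain
$$\begin{aligned}
E_sE\phi(U)\phi(V)&\ge e^{-\lambda}\Psi(\lambda),\\
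E_sE\phi(U)\phi(V')&\le2e^{\lambda^2/2}\Psi(\lambda/2)^2+2,\\
E_sE\phi(U)^2=E_sE\phi(V)^2&\le2e^{\lambda^2/2}\Psi(\lambda)+1.
\end{aligned}$$
Insert these bounds in (4.1). Using $\lambda+\lambda^2/2\le\lambda^2$, we get
$$\Psi(\lambda)\le2e^{\lambda^2}\{\Psi(\lambda/2)^2+r\Psi(\lambda)\}+3e^\lambda.$$
Here $2re^{\lambda^2}\le1/2$, so
$$\Psi(\lambda)\le4e^{\lambda^2}\Psi(\lambda/2)^2+6e^\lambda\le e^{2\lambda^2}\max\{1,\Psi(\lambda/2)\}^2.$$
Starting from $\Psi(1)\le e^2$, induction over powers of two gives $\Psi(u)\le e^{4u^2}$. Finally, $P(S\ge x)\le P(G^c)+e^{-ux}\Psi(u)$. ∎

The following identity is a standard form of the Helffer–Sjöstrand representation [9]; see [4] for the semigroup facts used. Its application to monotone functions follows the idea of Pitt [11].

Let $\Xi$ be a finite vector of independent coordinates with densities $e^{-V_\alpha}$, each standard normal or logistic. Let the coordinates evolve as independent stationary diffusions
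$$d\Xi_\alpha=-\sigma_\alpha V_\alpha'(\Xi_\alpha)\,dt+\sqrt{2\sigma_\alpha}\,dB_\alpha,\qquad\sigma_\alpha>0.$$
Write $P_t$ for their semigroup and $\Pi$ for integration against the law of $\Xi$.

**Lemma 4.3.** *For bounded Lipschitz functions $u,v$, the quantity $c(t)=E\,u(\Xi(0))v(\Xi(t))$ satisfies*
$$c(t')-c(t'')=\int_{t'}^{t''}\sum_\alpha\sigma_\alpha E\big[\partial_\alpha u(\Xi(0))\,\partial_\alpha v(\Xi(t))\,J_\alpha(t)\big]\,dt\tag{4.2}$$
*for $0\le t'\le t''$. Here $J_\alpha(t)=e^{-\sigma_\alpha t}$ for normal coordinates and $0<J_\alpha(t)\le1$ for logistic ones. Moreover,*
$$\|P_t-\Pi\|_{L^2\to L^2}\le\exp(-t\min_\alpha\sigma_\alpha/16).\tag{4.3}$$

*Proof.* For smooth $u,v$ with bounded derivatives, integration by parts gives $-c'(t)=\sum_\alpha\sigma_\alpha\langle\partial_\alpha u,\partial_\alpha P_tv\rangle$. Differentiating the flow in its starting point gives (4.2) with
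$$J_\alpha(t)=\exp\Big\{-\sigma_\alpha\int_0^tV_\alpha''(\Xi_\alpha(s))\,ds\Big\}.$$
The function $V_\alpha''(x)$ equals $1$ in the normal case and $1/(2\cosh^2(x/2))$ in the logistic case. Mollification extends (4.2) to Lipschitz functions, because gradients converge boundedly almost everywhere and $\Xi(t)$ has a density.

The logistic density $p$ satisfies $\int_{|x|}^\infty p\le2p(x)$. If $u(0)=0$, integration by parts on each half-line gives $\int u^2p\le4\int|uu'|p$, and hence $\int u^2p\le16\int(u')^2p$. So the logistic law satisfies a Poincaré inequality with constant $16$. The normal law satisfies one with constant $1$. Tensorization gives (4.3). ∎

The last lemma concerns the variables of Section 3 on the window $\mathscr R_{\mathbf n_j}$.

**Lemma 4.4.** *For every $j,k$ there are an event $G_{jk}$ and a variable $M_{jk}^*$, independent of each other and determined by $(\omega_{jk\mathbf s})_{\mathbf s}$, such that*
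$$M_{jk}(\mathbf i)=M_{jk}^*\quad\text{on }G_{jk}\text{ for all }\mathbf i\in\mathscr R_{\mathbf n_j}.$$
*They satisfy*
$$P(G_{jk})\ge\max\{3^{-d},1-d2^{1-j}\},\qquad P(M_{jk}^*>t_j)\ge\tfrac12e^{-t_j},\qquad P(|M_{jk}^*|>t_j)\le(2^d+1)e^{-t_j}.$$
*The density $p_j$ of $M_{jk}^*$ satisfies $p_j(x-t_j)\le e^{t_j}p_j(x)$ for all $x$.*

*Proof.* Let $Q^+$ and $Q^-$ be the union and the intersection of the sets $\mathbf i+Q_j$, $\mathbf i\in\mathscr R_{\mathbf n_j}$. Then
$$q_j\le|Q^+|\le(1+2^{-j})^dq_j,\qquad|Q^-|\ge(1-2^{-j})^dq_j.$$
Put $M_{jk}^*=\max_{\mathbf s\in Q^+}\omega_{jk\mathbf s}-\log q_j$, and let $G_{jk}$ be the event that this maximum is attained in $Q^-$. The location of the maximum is uniform and independent of its value. Hence $P(G_{jk})=|Q^-|/|Q^+|$, which gives the first bound.

The distribution function of $M_{jk}^*$ is $(1+e^{-x}/q_j)^{-|Q^+|}$. It is at most $(1+e^{-x})^{-1}$ and at least $1-2^de^{-x}$, which gives the other two bounds. Its density is a constant multiple of $e^{-x}(1+e^{-x}/q_j)^{-|Q^+|-1}$. The last factor increases with $x$, which gives the final assertion. ∎

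### 4.2. The proof of Theorem 2.1

Write $N=\hat{\mathbf n}$ and $\Lambda=\Lambda_{\mathbf n}$. Let $F$ be the marginal distribution function, and put
$$\Delta_{\mathbf n}=\sup_y\Big|N^{-1}\sum_{\mathbf i\in\mathscr R_{\mathbf n}}I(X_{\mathbf i}<y)-F(y)\Big|.$$
Each histogram height differs from its mean by at most $2\Delta_{\mathbf n}/h$. Also, $Ef_{\mathbf n}(x)$ is the integral of $f$ against a probability measure that has mean $x$ and is supported in $[x-3h/2,x+3h/2]$. By (A1), with a first-order Taylor expansion if $\beta>1$,
$$\sup_x|f_{\mathbf n}(x)-f(x)|\le2\Delta_{\mathbf n}/h+3Lh^\beta.\tag{4.4}$$
It remains to bound $\Delta_{\mathbf n}$.

Fix $y$ and put $S_D=\sum_{\mathbf i\in D}\{I(X_{\mathbf i}\ge y)-P(X_{\mathbf i}\ge y)\}$. Split $D$ into the $\tau_0^d$ residue classes modulo $\tau_0$. The summands in each class form an $r_0$-family. With $c_1=\tau_0^{2d}/(1-r_0)$, Jensen's inequality and Lemma 4.1 give
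$$Ee^{\lambda S_D}\le e^{2c_1\lambda^2|D|}\quad\text{if }c_1\lambda^2|D|\le1.\tag{4.5}$$
Letting $\lambda\to0$ gives $ES_D^2\le4c_1|D|$.

We claim that, for large $N$ and uniformly in $y$,
$$P\big(|S_{\mathscr R_{\mathbf n}}|>C\sqrt{N/\Lambda}\,\log N\big)\le2^{d+2}N^{-A-2}.\tag{4.6}$$
If $\Lambda<8$, this follows from (4.5) with $\lambda=\pm(c_1N)^{-1/2}$.

Suppose that $\Lambda\ge8$, so that $r=\rho^-(N^{1/(4d)})\le e^{-\Lambda}$. Partition the lattice into cubes of side $\lceil N^{1/(4d)}\rceil$, and intersect them with $\mathscr R_{\mathbf n}$. Sort the resulting blocks into $2^d$ classes by the parities of their positions. Consider one class $D_1,\dots,D_m$. The sums $\xi_j=S_{D_j}$ form an $r$-family, and $|D_j|\le2^dN^{1/4}$.

The variables $(\xi_j^+)^2$ are nondecreasing functions of their blocks, and so are the variables $-(\xi_j^-)^2$. After centering, each of these two collections is a $\frac12$-family whose sum of squares is at most
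$$\sum_j|D_j|^4\le8^dN^{7/4}.$$
Put $v=6c_1N$. Since $E\sum_j\xi_j^2\le4c_1N$, the event $\sum_j\xi_j^2>v$ forces one of the two centered sums to exceed $N$ in absolute value. Lemma 4.1 and Markov's inequality therefore give
$$P\Big(\sum_j\xi_j^2>v\Big)\le4e^2\exp\big\{-N^{1/8}/\sqrt{2\cdot8^d}\big\}\le N^{-A-6}$$
for large $N$.

Let $u$ be the largest power of two with $2u^2\le\Lambda$. Then $u\ge2$ and $\Lambda/8\le u^2\le\log N$. Take $x=(A+6)u^{-1}\log N$. In view of (4.5), Lemma 4.2 applies to both $(\xi_j)$ and $(-\xi_j)$, and it gives
$$P\Big(\Big|\sum_j\xi_j\Big|\ge x\sqrt v\Big)\le4N^{-A-2}.$$
Summing over the $2^d$ classes proves (4.6).

Choose $y_k$ with $F(y_k)=k/N$, $1\le k<N$. By monotonicity, $\Delta_{\mathbf n}$ exceeds the largest deviation at these points by at most $1/N$. A union bound in (4.6) now gives, after enlarging $C$ and for large $N$,
$$P\big(\Delta_{\mathbf n}>C\log N/\sqrt{N\Lambda}\big)\le N^{-A}.$$
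This event does not involve $h$, so (4.4) completes the proof. ∎

### 4.3. The proof of Proposition 3.1

Stationarity follows from that of $(Z,\omega)$. Given $\omega$, the variable $X_{\mathbf i}$ has distribution function $F_{\mathbf i}$. Since $E\theta_{jk}(\mathbf i)=\delta_jI(K_j=k)$, the marginal density is $f_K$. If $w_j=\kappa_j^{1/(\beta+1)}$, then
$$\delta_jg_{jk}'(x)=\varepsilon_jw_j^\beta g'((x-x_{jk})/w_j),$$
and this function lies in $\mathscr H(\beta,\varepsilon_jL_g)$. As $\sum_j\varepsilon_j\le\varepsilon$, (3.1) gives $f_K\in\mathscr H(\beta,L)$. It remains to prove (A3).

*Step 1: reductions.* Put $Y_{\mathbf i}=\Phi^{-1}(F_0(X_{\mathbf i}))$. This increasing bijection does not change $\rho^-$. Fix finite sets $B,D$ at distance at least $\tau$, and nondecreasing functions $\phi,\psi$. By truncation we may take $\phi,\psi$ bounded.

If the terms with $j>j_0$ are deleted from $F_{\mathbf i}$, then $X_{\mathbf i}$ is unchanged once $j_0$ is large. Indeed, $F_0^{-1}(\Phi(Z_{\mathbf i}))$ lies in the interior of at most one cell. By bounded convergence, we may assume that only finitely many scales occur in $F_{\mathbf i}$, while $Z$ is kept as it is. The vector $Y_{B\cup D}$ has a density, so by mollification we may also take $\phi,\psi$ smooth with bounded derivatives.

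Write $Z_{B\cup D}=\Sigma^{1/2}\zeta$ with $\zeta$ standard normal. Let $\Xi$ consist of $\zeta$ and the finitely many $\omega_{jk\mathbf s}$ that affect $Y_{B\cup D}$. Outside the event $X_{\mathbf i}\in[0,1]$ we have $Y_{\mathbf i}=Z_{\mathbf i}$. On that event both variables lie in a fixed compact interval. Hence $Y_{\mathbf i}$ is a Lipschitz function of $\Xi$, and so are the centered variables
$$u=\phi(Y_B)-E\phi(Y_B),\qquad v=\psi(Y_D)-E\psi(Y_D).$$

We apply Lemma 4.3 with speed $1$ for $\zeta$ and speed $\sigma_j=16\ell(N_j^2)$ for $\omega_{jk\mathbf s}$. Since $\sigma_j\le32\ell(N_j)$ and $t_j\ge(\log N_j)/16$,
$$C_0^2\sigma_ja_j^2\le2^{13}C_0^2\varepsilon_j^2/N_j\le2^{13}C_0^2\varepsilon^2\gamma_j\le e^{-1}\gamma_j.\tag{4.7}$$

*Step 2: times up to one.* Let $b_{\mathbf i}=\partial Y_{\mathbf i}/\partial Z_{\mathbf i}>0$. Differentiating $F_{\mathbf i}(X_{\mathbf i})=\Phi(Z_{\mathbf i})$ gives
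$$\frac{\partial Y_{\mathbf i}}{\partial\theta_{jk}(\mathbf i)}=-\frac{b_{\mathbf i}\,g_{jk}(X_{\mathbf i})}{\Phi'(Z_{\mathbf i})}.$$
Thus, almost everywhere, $|\partial Y_{\mathbf i}/\partial\omega_{jk\mathbf s}|\le C_0a_jb_{\mathbf i}$. This derivative vanishes unless $X_{\mathbf i}$ lies inside cell $(j,k)$ and $\mathbf s$ is the site where $\omega_{jk\cdot}$ is largest on $\mathbf i+Q_j$. In particular, it is nonzero for at most one triple $(j,k,\mathbf s)$.

Expand the integrand of (4.2) by the chain rule. It becomes a sum over $\mathbf i\in B$ and $\mathbf i'\in D$ of expectations of the nonnegative factor $\partial_{\mathbf i}\phi(Y_B(0))\,\partial_{\mathbf i'}\psi(Y_D(t))$ multiplied by
$$-e^{-t}\gamma(\mathbf i-\mathbf i')\,b_{\mathbf i}(0)b_{\mathbf i'}(t)+\sum_{j,k,\mathbf s}\sigma_jJ_{jk\mathbf s}(t)\,\frac{\partial Y_{\mathbf i}}{\partial\omega_{jk\mathbf s}}(0)\,\frac{\partial Y_{\mathbf i'}}{\partial\omega_{jk\mathbf s}}(t).\tag{4.8}$$
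At most one term of the last sum is nonzero, and for that term $\mathbf i-\mathbf i'\in Q_j-Q_j$. By (4.7), the sum is at most $e^{-1}\gamma(\mathbf i-\mathbf i')b_{\mathbf i}(0)b_{\mathbf i'}(t)$. So (4.8) is nonpositive for $t\le1$, and
$$Euv=c(0)\le c(1).$$

*Step 3: the value at time one.* A coordinate $\omega_{jk\mathbf s}$ with $N_j^2<\tau$ cannot affect both $u$ and $v$, because $Q_j$ has diameter at most $N_j^2$. The coordinates evolve independently. We may therefore integrate all such coordinates out of $u$ and of $v$ without changing $c(1)$, and this does not increase the $L^2$ norms.

The remaining logistic coordinates have $\sigma_j/16\ge\ell(\tau)$. By (4.3), their semigroup at time one differs from integration by an operator of norm at most $e^{-\ell(\tau)}$. The same holds after tensoring with the Gaussian semigroup, which is a contraction. With $\bar u=E(u\mid\zeta)$ and $\bar v=E(v\mid\zeta)$, we obtain
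$$c(1)\le E\,\bar u(\zeta(0))\bar v(\zeta(1))+e^{-\ell(\tau)}\|u\|_2\|v\|_2.$$
Now $\bar u$ and $\bar v$ are centered, bounded, Lipschitz, nondecreasing functions of $Z_B$ and $Z_D$, respectively. For them the integrand of (4.2) has only its Gaussian part, which is nonpositive at all times. Taking $t'=1$ and $t''\to\infty$ shows that $E\,\bar u(\zeta(0))\bar v(\zeta(1))\le0$.

Hence $Euv\le e^{-\ell(\tau)}\|u\|_2\|v\|_2$, which is (A3). ∎

### 4.4. The proof of Theorem 2.2

Put $\eta_{\mathbf n}=\nu_{\mathbf n}+h_{\mathbf n}^\beta$.

*Sufficiency.* Apply Theorem 2.1 with $A=2$, noting that $\sum_{\mathbf n\in\mathbb N^d}\hat{\mathbf n}^{-2}<\infty$. For a field in $\mathscr P$ we have $\Lambda_{\mathbf n}\to\infty$. Under (2.3), the first term in (2.2) is then $o(\eta_{\mathbf n})$, which proves sufficiency in (a).

For a field in $\mathscr P(\ell)$, (A2) holds with $\tau_0=1$ and $r_0=e^{-1}$. By (2.1),
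$$\Lambda_{\mathbf n}\ge c\,\ell(\hat{\mathbf n}),\tag{4.9}$$
where $c>0$ depends only on $d$ and $\ell$. Under (2.4), the first term in (2.2) is therefore $O(\eta_{\mathbf n})$.

*Necessity in (b).* Suppose that (2.4) fails. Choose $\mathbf n_j$ satisfying (3.2) such that, with $h_j=h_{\mathbf n_j}$ and $\eta_j=\eta_{\mathbf n_j}$,
$$\eta_jh_j/\kappa_j+\eta_j\le\varepsilon_j/(2j).\tag{4.10}$$
Then $h_j^{\beta+1}\le\kappa_j$. Put $w_j=2h_j\lceil\kappa_j/h_j\rceil$, so that
$$2\kappa_j\le w_j\le2(h_j+\kappa_j)\le4\kappa_j^{1/3}.$$
Thus (3.3) holds if $N_j$ is taken large enough. Use the field (3.4) with all $K_j=0$. It lies in $\mathscr P(\ell)$ and has density $f_0$. The left half of each cell of scale $j$ is a union of histogram bins.

The events $G_{jk}\cap\{M_{jk}^*>t_j\}$, $1\le k\le m_j$, are independent. By Lemma 4.4, the probability that none occurs is at most $\exp(-3^{-d}\sqrt{m_j}/2)$, which is summable in $j$.

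Condition on $\omega$, and suppose that one of these events occurs, with least index $k$. Then
$$\theta_{jk}(\mathbf i)\ge a_j(t_j-1)\ge3\delta_j/4\qquad\text{for all }\mathbf i\in\mathscr R_{\mathbf n_j}.$$
Since $g(1/2)=1$, the number of observations in $[x_{jk},x_{jk}+w_j/2)$ is at least
$$H=\#\big\{\mathbf i\in\mathscr R_{\mathbf n_j}:\ 0\le\Phi(Z_{\mathbf i})-F_0(x_{jk})<c_0w_j/2+3\delta_j/4\big\}.$$
As $\delta_j\le c_0w_j/20$, the interval specified for $\Phi(Z_{\mathbf i})$ lies in $(0,1)$. So $H$ has conditional mean $N_j(c_0w_j/2+3\delta_j/4)$.

A Gaussian field with nonpositive correlations is NA [10]. Hence $H$ is the difference of two threshold counts, each of variance at most $N_j/4$, and its variance is at most $N_j$. By Chebyshev's inequality and (3.2), the conditional probability that $H<N_j(c_0w_j+\delta_j)/2$ is at most
$$16/(N_j\delta_j^2)\le2^{-j}.$$

By the Borel–Cantelli lemma, almost surely for all large $j$ some bin inside $[0,1]$ has height at least $c_0+\delta_j/w_j$. The frequency polygon takes that value at the midpoint of the bin. By (4.10),
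$$\sup_{[0,1]}|f_{\mathbf n_j}-f_0|\ge\frac{\varepsilon_j\kappa_j}{2(h_j+\kappa_j)}\ge j\eta_j.$$

*Necessity in (a).* We first note the following fact.

(∗) *If $z_{\mathbf n}>0$ and $\liminf z_{\mathbf n}=0$, then $\liminf z_{\mathbf n}\sqrt{\ell(\hat{\mathbf n})}=0$ for some profile $\ell$.*

To see this, choose shapes with $z_{\mathbf n}\le1/j$ whose sizes $N_j'$ satisfy $N_{j+1}'\ge(N_j')^2$. Put $\ell(\tau)=\max\{1,\#\{j:N_j'\le\tau\}\}$. Then $\ell(\tau^2)\le\ell(\tau)+1\le2\ell(\tau)$ and $\ell(N_j')=j$, which proves (∗).

If (2.3) fails, (∗) provides a profile for which (2.4) fails. Now apply (b) and the inclusion $\mathscr P(\ell)\subset\mathscr P$. ∎

### 4.5. The proof of Theorem 2.3

By (∗), and because $\beta/(2\beta+2)\le1/2$, case (a) reduces to case (b). We use the usual reduction to testing among disjoint bumps [13]. The labels are randomized across scales, as in the individual lower bounds of Antos, Györfi and Kohler [2].

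Choose $\mathbf n_j$ satisfying (3.2) and
$$\nu_{\mathbf n_j}\le\varepsilon_j\kappa_j^{\beta/(\beta+1)}/j.$$
Put $w_j=\kappa_j^{1/(\beta+1)}$, taking $N_j$ large enough for (3.3). For every $K$, the field (3.4) belongs to $\mathscr P(\ell)$. Denote its law by $P_K$.

Let $y^*$ maximize $|g'|$, and put $y_{jk}=x_{jk}+w_jy^*$ and $\lambda_j=\delta_j/w_j$. Then $\lambda_j\ge j\nu_{\mathbf n_j}$, and
$$f_K(y_{jk})=c_0+\lambda_jg'(y^*)I(k=K_j).$$
Define the events
$$A_{jk}=\big\{|T_{\mathbf n_j}(y_{jk'})-c_0-\lambda_jg'(y^*)I(k'=k)|<\lambda_j\text{ for all }1\le k'\le m_j\big\}.$$
For fixed $j$ they are disjoint, because $|g'(y^*)|\ge2$.

Fix $j$ and all labels other than $K_j$. Write $P^{(k)}$ for the law with $K_j=k$. For $k\ge1$, let $R$ collect $Z$ and all the $\omega_{j'k'\mathbf s}$ with $(j',k')\ne(j,k)$. The objects $R$, $G_{jk}$ and $M_{jk}^*$ are independent.

Let $\pi(x)$ be the probability of $A_{jk}$ when the sample on $\mathscr R_{\mathbf n_j}$ is built from $R$, with $\theta_{jk}(\mathbf i)$ replaced throughout by $a_j(x-\mu_j)$ and with no label at scale $j$.

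- If $K_j=k$, then on $G_{jk}\cap\{|M_{jk}^*|\le t_j\}$ the actual sample has this form with $x=M_{jk}^*+t_j$.
- If $K_j=0$, then on $G_{jk}\cap\{0\le M_{jk}^*\le2t_j\}$ it has this form with $x=M_{jk}^*$.

Put $e_j=d2^{1-j}+(2^d+1)e^{-t_j}$. Lemma 4.4 gives
$$\begin{aligned}
P^{(k)}(A_{jk})&\le e_j+P(G_{jk})\int_0^{2t_j}\pi(x)\,p_j(x-t_j)\,dx\\
&\le e_j+e^{t_j}P(G_{jk})\int_0^{2t_j}\pi(x)\,p_j(x)\,dx\ \le\ e_j+e^{t_j}P^{(0)}(A_{jk}).
\end{aligned}$$
Average over $k$, using disjointness and $e^{t_j}=\sqrt{m_j}\ge2^j$. This yields
$$\frac1{m_j}\sum_{k=1}^{m_j}P^{(k)}(A_{jk})\le e_j+m_j^{-1/2}\le(2d+2^d+2)\,2^{-j}.$$

Now draw the labels $K_j$ independently and uniformly from $\{1,\dots,m_j\}$. By Fubini's theorem, $\sum_jP_K(A_{jK_j})$ has finite mean. It is therefore finite for some deterministic $K$. For this $K$, the Borel–Cantelli lemma shows that almost surely, for all large $j$,
$$\sup_{[0,1]}|T_{\mathbf n_j}-f_K|\ge\lambda_j\ge j\nu_{\mathbf n_j}.\qquad∎$$

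### 4.6. The proofs of the corollaries

Corollary 2.1 follows from Theorem 2.2(a) with $\nu_{\mathbf n}=h_{\mathbf n}^\beta$, together with Theorem 2.3(a).

For Corollary 2.2, use Theorem 2.1 with $A=1$ and (4.9). On the exceptional event, use (4.4) with $\Delta_{\mathbf n}\le1$. Uniformly over $\mathscr P(\ell)$, the risk of the frequency polygon is then
$$O\big((\kappa_{\mathbf n}+\hat{\mathbf n}^{-1})/h_{\mathbf n}+h_{\mathbf n}^\beta\big).$$
For the stated bin width this is $O(\kappa_{\mathbf n}^{\beta/(\beta+1)})$.

Conversely, let $R_{\mathbf n}$ be the minimax risk, and suppose that $\liminf R_{\mathbf n}\kappa_{\mathbf n}^{-\beta/(\beta+1)}=0$. Choose estimators whose maximal risk is at most $\nu_{\mathbf n}=R_{\mathbf n}+\kappa_{\mathbf n}$. Theorem 2.3(b) provides a field in $\mathscr P(\ell)$ for which their error divided by $\nu_{\mathbf n}$ tends to infinity almost surely along a subsequence. These ratios have mean at most one, which contradicts Fatou's lemma. ∎
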